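# The complexity of prediction after a change of base

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gambler bets on the successive letters of an infinite sequence. Ryabko proposed measuring sets of predictable sequences by their Hausdorff dimension, in order to study situations where complex methods of prediction are needed. We show that every stationary ergodic source of positive, non-maximal entropy creates such a situation when its output is written in an independent base. Read the output as the base $p$ expansion of a real number, and show the gambler its base $q$ digits, where $\log q/\log p$ is irrational. With unlimited resources he still wins at the original exponential rate. But, almost surely, winning at any fixed positive rate over $N$ games requires $\Omega(N)$ bits of memory and, on a multitape Turing machine, $\Omega(N\log N)$ steps. Ryabko's universal method attains no positive rate, and the Lempel–Ziv algorithms do not compress the digits. The case of bounded memory is the normality theorem of Cassels, Schmidt, Host and Hochman–Shmerkin.

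The lower bounds are proved for individual sequences, in a class of dimension $\alpha$ defined by block frequencies. The exceptions form a countable union of sets of smaller dimension. The bounds also hold if the base is kept and the number is multiplied by a non-Liouville irrational, such as $\sqrt2$. For the binary digits of the middle-third Cantor set the memory bound is of the right order, and the time bound is sharp up to a factor $\log N$.

## 1 Introduction

We consider prediction in the gambling model of Kelly [12]. Let $A_q=\{0,\dots,q-1\}$, $q\ge2$, and let $z=z_1z_2\dots\in A_q^\infty$. Having seen the word $z|_1^t=z_1\dots z_t$, a gambler (or method) $I$ puts the share $P_I(a\mid z|_1^t)$ of his capital on each letter $a$. The stake on the correct letter is returned $q$-fold. After $N$ games a unit capital has become $q^{NL_I(z|_1^N)}$, where

$$L_I(z|_1^N)=1+\frac1N\sum_{t=1}^N\log_q P_I(z_t\mid z|_1^{t-1}). \tag{1}$$

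We call $L_I$ the rate of the method. Equal stakes give rate 0, and perfect prediction gives rate 1.

How does the attainable rate depend on the complexity of the method? For stationary ergodic sources there is an asymptotically optimal method $\rho$ which does nothing but count subwords [19]. Ryabko [20] concluded that this model cannot explain the usefulness of more elaborate algorithms. He suggested studying arbitrary sets of sequences and comparing them by Hausdorff dimension. He constructed sets $W_\alpha$ of dimension $\alpha$ which can be predicted at rate $1-\alpha$ and are *invisible*, that is, null for every stationary ergodic measure. However, a gambler needs only a clock to win on $W_\alpha$. So these sets do not yet show that complexity is necessary.

Particular classes of methods can be separated by specially constructed sequences; see [17] for the related problem of compression. We show that no special construction is needed. It is enough to take any ergodic source of positive, non-maximal entropy and pass to a multiplicatively independent base. For example, let $y$ be a random point of the middle-third Cantor set. On its ternary digits one wins by never betting on 1. On its binary digits the same rate is available, but we prove that every positive rate costs linear memory and superlinear time.

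The two ends of this problem were known. Cassels [2] and Schmidt [21] proved that $y$ is almost surely normal in base 2. Host [11] proved the corresponding theorem for all ergodic sources of positive entropy and coprime bases. Lindenstrauss [14] weakened the condition on the bases, and Hochman and Shmerkin [10] reduced it to multiplicative independence and allowed smooth changes of variable. A sequence is normal exactly when no finite automaton has a positive upper rate on it [22], so these theorems say that *bounded* memory is useless. Quantitative results for Cantor measures, such as those of Chow and Yu [3], concern the occurrences of short blocks of digits. For normality after multiplication by an irrational number see [5, 16].

At the other end, Hitchcock and Mayordomo [8] showed that a change of base does not alter what can be won in *polynomial time*. Our result extends the first group of theorems, for integer bases, from bounded memory to memory $o(N)$. No larger memory can be excluded, since $O(N)$ bits hold the entire past.

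Bounds of order $N\log N$ are known for exact on-line multiplication [18, 4], and we use the overlap argument of Paterson, Fischer and Meyer [18]. The difficulty here is that a gambler need not compute anything exactly: an arbitrarily small statistical advantage is enough for him. We therefore have to show that blocks of the new digits have almost maximal entropy at nearly all scales, up to lengths proportional to $N$.

Section 2 describes the methods and the measures of complexity. Section 3 states the theorems. The proofs are in the Appendix.

## 2 Methods of prediction and their complexity

We assume that after $t$ letters the method $I$ holds a binary word $s_t$, its state, and that $s_0$ is fixed. The stakes on the next letter are a function of $(t,s_t)$, and $s_{t+1}$ is a function of $(t,s_t,z_{t+1})$. These functions are part of the description of $I$ and need not be computable. The *memory* used on $z$ is

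$$S_I(z,N)=\max_{t\le N}|s_t|.$$

Thus the clock and all calculations are free, but an old letter can be consulted only if it has been stored.

When we speak of time, $I$ is a deterministic Turing machine with finitely many linear work tapes. It reads $z$ from left to right and prints its stakes on each letter, on a write-only tape, before reading that letter. The *time* $T_I(z,N)$ is the number of steps made until $z_N$ is read. The state $s_t$ of a machine is a code of its configuration just after reading $z_t$.

We also consider two universal procedures which keep growing tables and are not limited to memory $o(N)$. The first is the method $\rho$ of [19, 20]. The $k$-*context* of a position $t>k$ is the word $z_{t-k}\dots z_{t-1}$. The method $\rho_k$ stakes equally on the first $k$ letters. At a later position with $k$-context $u$ it stakes

$$\frac{\tau_{ua}+1/2}{\sum_{b\in A_q}\tau_{ub}+q/2}$$

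on $a$, where $\tau_{ua}$ is the number of occurrences of $ua$ seen so far. The method $\rho$ divides its initial capital among $\rho_0,\rho_1,\dots$ in fixed positive proportions, whose values will not matter.

The second procedure is Lempel–Ziv parsing [13]. Let $\varphi(u)$ be the least number of phrases into which the word $u$ can be cut so that each phrase, without its last letter, is empty or also occurs starting at an earlier position. Both standard Lempel–Ziv algorithms use at least $\varphi(u)$ phrases. With their usual fixed-length pointers they do not compress $z$ if $\liminf\varphi(z|_1^N)\log_qN/N\ge1$.

## 3 Prediction of recoded sequences

Let $p\ge2$. For a finite or infinite word $x$ over $A_p$ put $\bar x=\sum_i x_ip^{-i}$. A function $f:[0,1]\to\mathbb R$ defines a *recoding* $\Phi:A_p^\infty\to A_q^\infty$ by

$$\Phi(x)=z,\qquad z_t=\lfloor q^tf(\bar x)\rfloor \bmod q .$$

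We call $\Phi$ *admissible* in either of the following cases.

(a) The number $\log q/\log p$ is irrational, and $f'$ is Hölder continuous and nowhere zero. The choice $f(y)=y$ is the plain change of base.

(b) We have $p=q$ and $f(y)=\lambda y+\tau$, where $\lambda$ is a non-Liouville irrational. This means that $|\lambda-g/h|\ge c_0h^{-w_0}$ for some $c_0,w_0>0$ and all integers $g$ and $h\ge1$.

Next we describe the sequences to be recoded. Fix $0<\alpha<1$. An $\eta$-*dictionary* is a set $D\subset A_p^\ell$ with $\ell\ge1/\eta$ and $|D|\le p^{(\alpha+\eta)\ell}$. A position $i\ge0$ of a word $x$ is a *miss* if the subword $x_{i+1}\dots x_{i+\ell}$ exists and is not in $D$. Let $G_\alpha$ be the set of $x\in A_p^\infty$ such that, for every $\eta>0$, there is an $\eta$-dictionary whose misses in $x$ have upper density less than $\eta$. This is a variant of Ziv's notion of a sequence which can be coded at a fixed rate [25].

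By the Shannon–McMillan–Breiman theorem, $G_\alpha$ contains all typical sequences of every ergodic source of entropy $\alpha$. Here entropy is taken to base $p$, and a sequence is *typical* if each word occurs in it with frequency equal to its probability. The class also contains every subshift of topological entropy $\alpha$. For $p=2$ it contains the invisible set $W_\alpha$ of [20], as one sees by uniting the dictionaries of the two sources used there. Counting the words composed mostly of dictionary blocks gives $\dim_HG_\alpha\le\alpha$, so the dimension equals $\alpha$.

Call a set *thin* if it is a countable union of sets of dimension less than $\alpha$. A thin set is null for every ergodic source of entropy $\alpha$, and its $\alpha$-dimensional Hausdorff measure is zero.

**Theorem 1** *Let $\Phi$ be admissible, let $0<\alpha<1$, and let $I$ be a method of prediction over $A_q$. For all $x\in G_\alpha$ outside a thin set, the sequence $z=\Phi(x)$ has the following properties.*

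*i) For every $\varepsilon>0$ there is $c>0$ such that, for all large $N$,*
$$L_I(z|_1^N)\ge\varepsilon\quad\text{implies}\quad S_I(z,N)\ge cN.$$

*ii) If $I$ is a Turing machine, then for every $\varepsilon>0$ there is $c>0$ such that, for all large $N$,*
$$L_I(z|_1^N)\ge\varepsilon\quad\text{implies}\quad T_I(z,N)\ge cN\log N.$$

*iii) $\limsup_{N\to\infty} L_\rho(z|_1^N)\le0$.*

*iv) $\liminf_{N\to\infty}\varphi(z|_1^N)\log_qN/N\ge1$.*

No measure appears in this statement. The next theorem gives its meaning for ergodic sources. It shows that recoding keeps the regularity of the source and only makes it expensive to use.

**Theorem 2** *Let $\Phi$ be admissible, and let $\mu$ be a stationary ergodic measure on $A_p^\infty$ of entropy $\alpha\in(0,1)$.*

*i) There is a method $I_0$ with $\liminf L_{I_0}(\Phi(x)|_1^N)\ge1-\alpha$ for $\mu$-almost all $x$.*

*ii) For every method $I$, the conclusions of Theorem 1 hold for $\mu$-almost all $x$.*

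*iii) For given $I$ and $\varepsilon$, the implications i) and ii) of Theorem 1 hold with a single constant $c$ for all $\mu$-typical $x$ outside a set of dimension strictly less than $\alpha$. The same is true with any subshift of topological entropy $\alpha$ in place of the set of typical sequences.*

Applying ii) to the countably many finite automata with rational stakes, we recover the theorem of [11, 14, 10] for integer bases. That theorem is not used in our proof.

Are the lower bounds close to the truth? For Cantor sets they are. Let $p$ be odd, and let $\Delta\subset A_p$ consist of at least two digits, no two of them consecutive. Put $C=\{\bar x:x\in\Delta^\infty\}$ and $\alpha=\log_p|\Delta|$. The natural measure on $C$ comes from independent uniform digits in $\Delta$.

**Theorem 3** *There is a set $W\subset\{0,1\}^\infty$, formed by the binary expansions of almost all points of $C$, with the following properties.*

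*i) $W$ is invisible and $\dim_HW=\alpha$.*

*ii) One Turing machine $I_0$, using memory $O(N)$ and time $O(N\log^2N)$, has $\liminf L_{I_0}(z|_1^N)\ge1-\alpha$ for all $z\in W$.*

*iii) If $I$ is any Turing machine, $z\in W$ and $\limsup L_I(z|_1^N)>0$, then*
$$\limsup_{N\to\infty} \frac{S_I(z,N)}N>0,\qquad \limsup_{N\to\infty} \frac{T_I(z,N)}{N\log N}>0.$$

*iv) $\limsup L_\rho(z|_1^N)\le0$ for all $z\in W$.*

So the Cantor set, written in binary, gives an example of the kind sought in [20]. It is large, invisible and well predictable, and every machine which profits from it must be complex. We do not close the gap between $N\log N$ and $N\log^2N$. The constants $c$ depend on the dictionaries and on $\varepsilon$, and in the time bound also on the machine. No time bound is claimed for random access machines.

Informally, the proof runs as follows. A block of $m$ new digits is determined by a sum, modulo 1, of contributions from blocks of old digits. For most new blocks, many old blocks enter this sum in an almost one-to-one way (Lemma 3). The new block is too short to carry information about all of them. Its entropy is therefore at least about that of a long alternating sum of copies of one of them (Lemma 4), and such a sum has almost maximal entropy (Lemma 2). Hence a winning gambler must carry $\Omega(m)$ bits of information about the preceding $O(m)$ letters, at nearly every scale $m$ (Lemma 5). The largest scales give the memory bound, and the sum over the scales gives the time bound.

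## 4 Appendix

**The Hausdorff dimension and notation.** The dimension $\dim_HY$ of $Y\subset A_p^\infty$ is the infimum of those $s>0$ for which $\sum_\sigma p^{-s|\sigma|}$ can be made arbitrarily small, where $\sigma$ runs over a set of words containing a prefix of every element of $Y$. It equals the usual dimension of $\{\bar x:x\in Y\}$. An ergodic measure of entropy $\alpha$ vanishes on sets of dimension less than $\alpha$. See [1] for both facts.

From now on logarithms and entropies are to base $p$, and $\kappa=\log q$. Mutual information is denoted by $H(U:V)$, and the distance to the nearest integer by $\|\cdot\|$. A word is identified with the integer it represents, the first letter being the most significant. We fix $\Phi$, $\alpha$ and

$$0<\varepsilon<1/100,\qquad \eta=\alpha\varepsilon/100 .$$

**Lemma 1** *Let $D\subset A_p^\ell$ be a $\vartheta$-dictionary. If a random word $Y$ of fixed length has $g$ misses on average, then $H(Y)\le(\alpha+2\vartheta)|Y|+g+2\ell$.*

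*Proof.* A random word of length $\ell$ which lies outside $D$ with probability $\pi$ has entropy at most

$$1+(\alpha+\vartheta)\ell+\pi\ell\le(\alpha+2\vartheta+\pi)\ell. \tag{2}$$

There are $\ell$ ways to cut $Y$ into blocks of length $\ell$ and two shorter ends. For one of them the expected number of blocks outside $D$ is at most $g/\ell$. Sum (2) over these blocks. ∎

The growth of entropy under repeated addition was studied for invariant measures in [15]. We need a version for summands which are only nearly independent. The use of the Berry–Esseen theorem at each scale follows Hochman [9].

**Lemma 2** *For each $\eta$-dictionary $D\subset A_p^\ell$ there are an odd $k$ and $\gamma_0>0$ such that the following holds for all large $M$. Let $B$ be a random word of length $M$ with $H(B)\ge(\alpha-\eta)M$ and at most $\eta M$ misses on average. Let each of $B_1,\dots,B_k$ be distributed as $B$, and suppose that $kH(B)-H(B_1,\dots,B_k)\le\gamma_0M$. Then*
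$$H(B_1-B_2+\dots+B_k)\ge(1-\varepsilon)M .$$

*Proof.* We shall use the standard bound

$$H(U)\le\tfrac12\log\big(2\pi e(\operatorname{Var}U+\tfrac1{12})\big) \tag{3}$$

for integer-valued $U$. The constants $O(1)$ in this proof are absolute.

Given a prefix $v$ of $B$ of length $i\le M-\ell$, let $h(v)$ be the conditional entropy of the next $\ell$ letters, and let $\pi(v)$ be the conditional probability of a miss at $i$. Telescoping gives

$$\sum_{i=0}^{M-\ell}\mathbf E\,h(B|_1^i)\ge\ell\,(H(B)-2\ell).$$

The quantity $(\alpha+2\eta+\pi(v))\ell-h(v)$ is nonnegative by (2). Its expectations, summed over $i$, are at most $\ell(4\eta M+2\ell)\le5\eta\ell M$. Call $v$ *rich* if $h(v)\ge\alpha\ell/2$. By Markov's inequality,

$$\sum_{i=0}^{M-\ell}\mathbf P(B|_1^i\text{ is not rich})\le10\eta M/\alpha=\varepsilon M/10. \tag{4}$$

Since $\alpha\ell/2\ge50$, (3) shows that after a rich prefix the integer formed by the next $\ell$ letters has standard deviation at least 2.

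Let $r$ be a large integer. Choose an odd $k\ge2p^{2\ell+2r}$ and then $s\ge\ell$ with $p^s\ge k$. Let $\Sigma$ be the alternating sum, and put $\Sigma_i=\lfloor p^{i-M}\Sigma\rfloor$. Let $F_i$ be the list of the prefixes $B_a|_1^i$, $1\le a\le k$.

Fix $i$ with $r\le i\le M-s$. Let $\xi_a\in[0,1)$ be the base $p$ fraction formed by the letters $i+1,\dots,i+s$ of $B_a$, and let $\xi=\xi_1-\xi_2+\dots+\xi_k$. The number $p^{i-M}\Sigma-\xi$ is within 1 of an integer determined by $F_i$. As $\Sigma_{i-r}$ is a function of $\Sigma_i$,

$$\begin{aligned}H(\Sigma_i\mid\Sigma_{i-r})&\ge H(\Sigma_i\mid F_i)-H(\Sigma_{i-r}\mid F_i)\\ &\ge H(\lfloor\xi\rfloor\mid F_i)-H(\lfloor p^{-r}\xi\rfloor\mid F_i)-O(1).\end{aligned} \tag{5}$$

The last difference of entropies is nonnegative for each value of $F_i$.

Take a value of $F_i$ in which at least half of the prefixes are rich. Suppose first that the $\xi_a$ are independent, each having its conditional law given its own prefix. After a rich prefix $\xi_a$ has standard deviation at least $p^{-\ell}$, because $p^\ell\xi_a$ differs by less than 1 from the integer considered above. So $V=\operatorname{Var}\xi\ge p^{2r}$. The summands lie in intervals of length 1, and the Berry–Esseen theorem shows that each value of $\lfloor\xi\rfloor$ has probability $O(V^{-1/2})$. Hence $H(\lfloor\xi\rfloor)\ge\frac12\log V-O(1)$. By (3), $H(\lfloor p^{-r}\xi\rfloor)\le\frac12\log V-r+O(1)$. The difference is at least $r-O(1)$.

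The vector $(\xi_a)$ takes at most $p^{sk}$ values. By uniform continuity of entropy, the same estimate holds whenever its true conditional law is within total variation distance $\zeta=\zeta(p,s,k)>0$ of this product law.

Put $c_i=kH(B|_1^i)-H(F_i)$. The mean Kullback–Leibler divergence of the true conditional law from the product law equals $c_{i+s}-c_i$. The same identity with $s=1$ shows that $c_i$ is nondecreasing. So these mean divergences sum to at most $sc_M\le s\gamma_0M$. By the inequalities of Pinsker and Markov, if $\gamma_0$ is small, the probabilities that the distance exceeds $\zeta$ sum to at most $\varepsilon M/5$. By (4), the probabilities that fewer than half of the prefixes are rich also sum to at most $\varepsilon M/5$.

Now sum (5) over $i$. Each residue class modulo $r$ contributes at most $H(\Sigma)$ on the left. Thus, for an absolute constant $C_1$,

$$rH(\Sigma)\ge(M-s-r-2\varepsilon M/5)(r-C_1)-C_1M .$$

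It remains to take $r\ge10C_1/\varepsilon$ and $M$ large. ∎

The next lemma is the only place where the arithmetic assumptions are used. In case (a), a *slope* is any real $\lambda$ with $\min|f'|\le|\lambda|\le p\max|f'|$. In case (b), the only slope is the coefficient $\lambda$ of $f$. Given a slope and an integer $m$, put $M=\lfloor\kappa m\rfloor$. An integer $j$ is *good* for the index $a\ge0$ if $M\le j\le\kappa am$ and the number $\theta=\lambda q^{am}p^{-j}$ satisfies

$$\|h\theta\|\ge p^{-M-1}\qquad\text{for all integers }1\le h\le p^{M-1}. \tag{6}$$

We look for good integers in geometrically growing ranges, as Stewart [23] does for nonzero digits. Since we need only most indices $a$, an elementary argument suffices.

**Lemma 3** *For every $J$ there is $K\ge2$ such that, for all large $m$ and every slope, all but $\varepsilon K$ of the indices $0\le a<K$ have $J$ good integers at mutual distances at least $M$.*

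*Proof.* Put $j_a=\lfloor\kappa am\rfloor$ and $\lambda_a=\lambda q^{am}p^{-j_a}$. The numbers $|\lambda_a|$ are bounded away from 0 and $\infty$. Let $R$ be a large integer, and discard the indices $a<(2R)^{J+1}$. For each of the $J$ numbers $d=(2R)^lM$, $1\le l\le J$, consider the integers $j_a-i$ with $d\le i\le Rd$. They are all at least $M$, and different ranges are at least $M$ apart. Say that $a$ *fails* at $d$ if this range contains no good integer.

Suppose that $a$ fails at $d$. For each $i$ in the range there are integers $g_i$ and $1\le h_i\le p^{M-1}$ with $|h_i\lambda_ap^i-g_i|<p^{-M-1}$. Then

$$|pg_ih_{i+1}-g_{i+1}h_i|<(p+1)p^{-2}<1 .$$

So the fraction $\varrho_a=g_i/(h_ip^i)$ does not depend on $i$. Taking $i=d$ shows that its denominator is at most $p^{2d}$, and taking $i=Rd$ gives

$$|\lambda_a-\varrho_a|<p^{-Rd}. \tag{7}$$

For large $m$ its numerator is nonzero and at most $p^{3d}$ in absolute value.

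In case (b) we have $\lambda_a=\lambda$. Then (7) is impossible for $R>2w_0$ and large $m$, so no index fails.

In case (a), let $a<a'$ both fail at $d$. Put $e=(a'-a)m$ and $e'=j_{a'}-j_a$, and assume that $\kappa e\le(R-5)d$. We have $\lambda_{a'}=q^ep^{-e'}\lambda_a$ and $|e'-\kappa e|<1$. So (7) gives

$$|\varrho_{a'}-q^ep^{-e'}\varrho_a|<(p+1)p^{-Rd}<p^{-4d-e'}.$$

The left side is a fraction with denominator at most $p^{4d+e'}$, and hence is zero. Thus $q^ep^{-e'}$ has numerator and denominator at most $p^{5d}$ in lowest terms.

Since $\log q/\log p$ is irrational, there are two primes whose exponents in $p$ and $q$ form a nonsingular matrix. The exponents of these primes in $q^ep^{-e'}$ are $O(d)$. Solving for $e$ gives $e=O(d)$, with a constant depending only on $p$ and $q$.

Therefore an interval of indices of length $(R-5)d/(\kappa m)$ contains only $O(d/m)$ indices which fail at $d$. For $K\ge(2R)^{J+1}$, the proportion of indices which fail at some $d$ is $O(J/R)$. In both cases it remains to choose $R$ large and then $K\ge2(2R)^{J+1}/\varepsilon$. ∎

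The chain of conditionally independent copies in the next proof is a device from the entropy form of the Balog–Szemerédi–Gowers theorem [24].

**Lemma 4** *For each $\eta$-dictionary there are $K\ge2$ and $\gamma>0$ such that the following holds for all large $m$. Let $Y$ be a random word of fixed length $|Y|\ge\kappa(K-1)m$ such that*

*(A) $H(Y)\ge\alpha|Y|-\gamma M$;*

*(B) $H(Y')\le\alpha|Y'|+\gamma M$ for the subword $Y'$ on any fixed interval of positions;*

*(C) every such subword of length $M$ has at most $\eta M$ misses on average.*

*For a slope $\lambda$ and a real $\tau$ put $w_a=\lfloor q^{(a+1)m}(\lambda\bar Y+\tau)\rfloor\bmod q^m$. Then*
$$\sum_{a=0}^{K-1}H(w_a)\ge(1-4\varepsilon)\kappa Km .$$

*Proof.* Take $k$ and $\gamma_0$ from Lemma 2. Choose $J$ and $\gamma\le\eta/3$ so that $\gamma_1=4\gamma+2/J$ satisfies $k\gamma_1\le\min(\gamma_0,\varepsilon)$. Take $K$ from Lemma 3. It suffices to prove that $H(w)\ge(1-3\varepsilon)\kappa m$ when $w=w_a$ and the index $a$ has $J$ good integers as in that lemma.

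Let $Y^1,\dots,Y^J$ be the disjoint subwords of length $M$ ending at these integers. Applying (B) to them and to the at most $J+1$ remaining intervals, and using (A), we get

$$\sum_l H(Y^l)-H(Y^1,\dots,Y^J)\le(2J+2)\gamma M.$$

Hence

$$\sum_lH(Y^l:w)\le(2J+2)\gamma M+H(w)\le4J\gamma M+2M .$$

So one of these subwords, say $B$, has $H(B:w)\le\gamma_1M$. In the same way (A) and (B) give $H(B)\ge(\alpha-3\gamma)M$, and show that the mutual information between $B$ and the rest of $Y$ is at most $4\gamma M$.

We have $q^{am}(\lambda\bar Y+\tau)=\theta B+\psi$, where $\theta$ satisfies (6) and $\psi$ depends only on the rest of $Y$. Put $U=\lfloor q^m\psi\rfloor\bmod q^m$. Then

$$H(B:U)\le\gamma_1M,\qquad \|\theta B-q^{-m}(w-U)\|\le q^{-m}\le p^{-M}. \tag{8}$$

Construct $V_0,B_1,V_1,\dots,B_k,V_k$ successively. The triple $(V_{i-1},B_i,V_i)$ is to have the law of $(U,B,w)$ for odd $i$, and the law of $(w,B,U)$ for even $i$. Given $V_{i-1}$, the pair $(B_i,V_i)$ is to be independent of all earlier variables. Each $B_i$ then has conditional entropy at least $H(B)-\gamma_1M$ given all earlier variables. So

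$$H(B_1,\dots,B_k\mid V_0)\ge kH(B)-k\gamma_1M .$$

It follows that Lemma 2 applies to $\Sigma=B_1-B_2+\dots+B_k$, and also that $H(\Sigma:V_0)\le k\gamma_1M$. Thus $H(\Sigma\mid V_0)\ge(1-2\varepsilon)M$.

Adding the second relation of (8) along the chain gives

$$\|\theta\Sigma-q^{-m}(V_k-V_0)\|\le kp^{-M}.$$

The range of $\Sigma$ is covered by $2kp$ intervals of length $p^{M-1}$. By (6), each of them contains at most $2kp+1$ integers which satisfy this inequality for given $V_0$ and $V_k$. Hence $H(\Sigma\mid V_0)\le H(V_k)+2\log(2kp+1)$. Since $k$ is odd, $H(V_k)=H(w)$, and the claim follows for large $m$. ∎

**Windows, epochs and schemes.** Put $\beta=\eta/4$ and $\eta_1=\beta^3/8$. Fix an $\eta_1$-dictionary $D$. It is also an $\eta$-dictionary, so Lemma 4 gives $K$ and $\gamma$. Let $\omega$ be a Hölder exponent of $f'$. Choose $\eta_2>0$ and $0<\delta<\alpha$ so small that

$$2K(10\eta_2+4K\delta)/\gamma\le\varepsilon,\qquad 2K\delta(1+1/\omega)\le\varepsilon. \tag{9}$$

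Fix an $\eta_2$-dictionary $D'\subset A_p^{\ell'}$. For a given $N$ put $n=\lceil\kappa N\rceil$. Let $\Omega_N$ be the set of $x$ in which the positions $0\le i<n$ include at most $\eta_1\kappa N$ misses of $D$ and at most $\eta_2\kappa N$ misses of $D'$.

A *level* is a power $m$ of $K$ with $\log^2N\le m\le\delta N$. At level $m$ we cut the first $N$ positions of $z$ into $E=\lfloor N/(Km)\rfloor\ge N/(2Km)$ *epochs* of length $Km$, followed by a remainder of length at most $\varepsilon N$. Each epoch consists of $K$ *windows* of length $m$.

A *scheme* at level $m$ assigns a probability distribution $Q(\cdot\mid v,\sigma)$ on $A_q^m$ to each window, each word $v$ and each finite word $\sigma$ over $A_p$. We call $\sigma$ the *advice*. The *profit* of the scheme on $z$ is

$$\Pi(z)=\sum_{\text{windows}}\max\Big\{0,\ \max_\sigma\big(\log(q^mQ(w\mid v,\sigma))-|\sigma|\big)\Big\}.$$

Here $w$ is the part of $z$ in the window, and $v$ is the part of $z$ before the *epoch* containing it. So a scheme sees all previous epochs for free and pays for any other information.

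For real $u\ge0$ let $\chi(u)=1$ if $u<\kappa N$ and $\lfloor u\rfloor$ is a miss of $D$ in $x$, and let $\chi(u)=0$ otherwise. An epoch is *spoiled* if, for one of its windows $(t,t+m]$, the mean of $\chi$ on $[\kappa t,\kappa(t+m))$ exceeds $\beta$. A level is *regular* for $x$ if its spoiled epochs have total length at most $\beta^2N$.

**Lemma 5** *i) For each $x\in\Omega_N$, at most $C_0=\lceil8K/\beta^4\rceil$ levels are not regular.*

*ii) For all large $N$, the following holds for every level and every scheme at that level. The sequences $x\in\Omega_N$ for which the level is regular and $\Pi(\Phi(x))\ge8\varepsilon\kappa N$ have at most $p^{(\alpha-\delta)n}$ different prefixes of length $n$.*

*Proof.* i) Let $\chi_m$ be obtained by averaging $\chi$ over the intervals $[\kappa am,\kappa(a+1)m)$. The functions $\chi_m-\chi_{Km}$ for different levels are orthogonal in $L^2$, and their squared norms sum to at most $\int\chi\le\eta_1\kappa N$.

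The epochs on which $\chi_{Km}>\beta/2$ have total length at most $2\eta_1N/\beta=\beta^2N/4$. Every other spoiled epoch contributes at least $\beta^2\kappa m/4$ to the squared norm of $\chi_m-\chi_{Km}$. At an irregular level there are at least $\beta^2N/(2Km)$ such epochs, so this squared norm is at least $\beta^4\kappa N/(8K)$. This proves i).

ii) Suppose that there are more prefixes. Choose one such sequence for each prefix, and let $X$ be uniformly distributed on the chosen sequences. Then $H(X|_1^n)\ge(\alpha-\delta)n$.

Put $u_b=\lfloor\kappa bKm\rfloor$. A *situation* consists of a uniformly random $b\in\{0,\dots,E-1\}$ together with the prefix $X|_1^{u_b}$. In a given situation let $Y$ be the word $X_{u_b+1}\dots X_{u_{b+1}}$ with its conditional law. We check that Lemma 4 applies in most situations.

Let $g$ be the expected number of misses of $D'$ in $Y$, and put

$$\Gamma=2\eta_2|Y|+g+2\ell',\qquad \Gamma'=\alpha|Y|+\Gamma-H(Y).$$

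By Lemma 1, $H(Y')\le\alpha|Y'|+\Gamma$ for all subwords $Y'$, and in particular $\Gamma'\ge0$. Since $X\in\Omega_N$, the mean of $\Gamma$ over the situations is at most $5\eta_2\kappa Km$ for large $N$. By the chain rule, the mean of $\alpha|Y|-H(Y)$ is

$$\frac{\alpha u_E-H(X|_1^{u_E})}{E}\le\frac{\delta n+\kappa Km+2}{E}\le4K\delta\cdot\kappa Km .$$

By Markov's inequality and (9), both $\Gamma$ and $\Gamma'$ are at most $\gamma M$ except with probability $\varepsilon$. Then (A) and (B) hold.

By regularity, epoch $b$ is spoiled with probability at most $2\beta^2$. So, outside situations of total probability $2\beta\le\varepsilon$, it is spoiled with conditional probability at most $\beta$. If it is not spoiled, a subword of $Y$ of length $M$ has at most $2\beta\kappa m+1\le3\beta M$ misses of $D$. The expected number of misses is therefore at most $4\beta M=\eta M$, which is (C).

Finally, by (9), $b\ge1/\omega$ except with probability $\varepsilon$. Let $y_0$ be the fraction represented by the known prefix. Taylor's formula at $y_0$ gives

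$$q^{bKm}f(\bar X)=\lambda\bar Y+\tau+O(p^{-|Y|}+p^{-\omega u_b}).$$

Here $\tau$ and the slope $\lambda=q^{bKm}p^{-u_b}f'(y_0)$ are determined by the situation. For $b\ge1/\omega$ the error is $O(q^{-Km})$. So the windows of $\Phi(X)$ in epoch $b$ differ by $O(1)$, modulo $q^m$, from the variables $w_a$ of Lemma 4, and their entropies differ by $O(1)$.

The situation leaves only $O(1)$ possibilities for the word $v$ preceding the epoch. Hence $H(w\mid v)\ge H(w\mid X|_1^{u_b})-O(1)$ for each window $w$ of epoch $b$. The excluded situations have probability at most $3\varepsilon$, so Lemma 4 gives

$$\sum_{\text{windows}}\big(\kappa m-H(w\mid v)\big)\le7\varepsilon\kappa N+O(N/m). \tag{10}$$

Fix a window and $v$, and let $\pi(w)$ be the corresponding term of the profit. Only advice with $|\sigma|\le\kappa m$ can make it positive. Thus

$$\sum_wp^{\pi(w)}\le q^m+\sum_{|\sigma|\le\kappa m}p^{-|\sigma|}q^m\le q^m(\kappa m+2).$$

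Jensen's inequality gives $\mathbf E\,\pi(w)+H(w)\le\log\sum_wp^{\pi(w)}$ for any law of $w$. Averaging over $v$, summing over the windows and using (10), we obtain

$$\mathbf E\,\Pi(\Phi(X))\le7\varepsilon\kappa N+O(N\log m/m).$$

As $m\ge\log^2N$, this contradicts the choice of $X$ for large $N$. ∎

**Proof of Theorem 1.** Keep $\varepsilon$, $D$ and $D'$ fixed. Let $G(D,D')$ be the set of $x$ in which the misses of $D$ and of $D'$ have upper densities less than $\eta_1$ and $\eta_2$, respectively. Such an $x$ lies in $\Omega_N$ for all large $N$.

For each $N$ and each level we describe below at most $N+4$ schemes, none of which depends on $x$. Whenever the advice does not make sense, a scheme stakes equally. Call $x\in G(D,D')$ *exceptional* if, for infinitely many $N$, one of these schemes has profit at least $8\varepsilon\kappa N$ at a level regular for $x$. By Lemma 5, for each large $N$ the sequences of $\Omega_N$ for which this happens have $O(N\log N)\,p^{(\alpha-\delta)n}$ prefixes of length $n$. So the exceptional set has dimension at most $\alpha-\delta$.

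Let $x\in G(D,D')$ be non-exceptional, let $z=\Phi(x)$, and let $N$ be large. At every regular level, for each of our schemes and any choice of advice in the windows,

$$\sum_{\text{windows}}\log\big(q^mQ(w\mid v,\sigma)\big)\le8\varepsilon\kappa N+\sum_{\text{windows}}|\sigma| . \tag{11}$$

The remainder after the last epoch adds at most $\varepsilon$ to any rate. By Lemma 5 there are a regular *high* level $m\ge\delta NK^{-C_0-1}$ and a regular *low* level $m\le K^{C_0+1}\log^2N$.

*Memory.* Let $Q(w\mid v,\sigma)$ be the product of the stakes which $I$ puts on the letters of $w$ if it enters the window in the state $\sigma$. Use the high level, which has at most $K^{C_0+1}/\delta$ windows, and give the true states as advice. Put $c=\varepsilon\kappa\delta K^{-C_0-1}$. If $S_I(z,N)<cN$, the total advice is at most $\varepsilon\kappa N$. Then (11) gives $L_I(z|_1^N)\le10\varepsilon$.

*Time.* Here we follow the overlap argument of [18]. Assign to the position $t$ the steps made after reading $z_{t-1}$, up to and including the reading of $z_t$. The *overlap* of a window is the set of work cells scanned both during the window and earlier in the same epoch. On each tape it is an intersection of two intervals, and hence an interval.

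The advice gives the control state and the head positions at the start of the window, together with the location of the overlap and its contents at that moment. Every other cell scanned during the window begins the window with the contents it had at the start of the epoch, and these are determined by $v$. The scheme takes the tapes as they were at the start of the epoch, corrects them according to the advice, and runs the machine. It stakes equally whenever the machine fails to produce valid stakes. With the true advice it reproduces the stakes of $I$ on the true window.

Suppose that $T=T_I(z,N)<cN\log N$, where $c\le1$. The advice for a window has length $O(\text{size of the overlap}+\log N)$. Each cell of an overlap gives two consecutive scans of that cell which lie in the same epoch but in different windows. An epoch of one level is a window of the next, so a pair of scans has this property at no more than one level. Therefore the overlaps of all windows at all levels have total size $O(T)$.

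There are at least $\frac12\log_KN$ regular levels. At one of them the total advice is

$$O(T/\log N)+O(N\log N/m)=O(cN)+o(N),$$

with constants depending on $K$ and on the machine. For small $c$, (11) again gives $L_I(z|_1^N)\le10\varepsilon$.

*Close repetitions.* Put $k_0=\lfloor\frac12\log_qN\rfloor$. Call a position $t\le N$ an *echo* if some position $t'$ with $0<t-t'\le N^{1/4}$ has the same $k_0$-context. We claim that there are at most $18\varepsilon N$ echoes.

Suppose that there are $rN$ echoes. Choose at least $rN/k_0$ of them with disjoint $k_0$-contexts. Keep those for which the context and its earlier copy lie in one window of the high level. At least $(r-\varepsilon)N/k_0-O(N^{1/4})$ remain.

The advice describes each window completely, and the scheme puts probability 1 on the word described. The description lists the gaps between the chosen contexts, their shifts $t-t'$, and all remaining letters, the latter coded together as a single number. With a self-delimiting code the gaps cost $O((N/k_0)\log k_0)=o(N)$ in total, by concavity of the logarithm. Each shift costs at most $\frac14\log N+1$ and replaces letters worth $\kappa k_0=\frac12\log N-O(1)$. So (11) gives $(r-\varepsilon)\kappa N/2\le8\varepsilon\kappa N+o(N)$, which proves the claim.

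*The method $\rho$.* Its capital is an average of the capitals of the $\rho_k$. The methods with $k\ge N$ stake equally throughout, so it suffices to bound the rates of $\rho_k$ uniformly in $k<N$. We use one scheme for each such $k$. For $k\le k_0$ the method $\rho_k$ needs only $O(\sqrt N\log N)$ bits of memory, and the first scheme above, applied to $\rho_k$, bounds its rate by $10\varepsilon$.

Let $k>k_0$. Use the low level, where $Km\le N^{1/4}$. If $t$ is not an echo, all earlier positions with the same $k$-context precede the current epoch. The stakes of $\rho_k$ at $t$ are then determined by $v$ and the $k$-context of $t$.

The advice lists the echoes in the window. It also gives the first non-echo position $t^*$ of the window whose $k$-context has occurred as a context before, if there is one, and a pointer to such an occurrence in $v$. At non-echo positions before $t^*$, the method $\rho_k$ stakes equally. From $t^*$ onwards, the scheme knows the current context from the pointer and the letters it has read. So it can copy $\rho_k$ at all non-echo positions and stake equally at the echoes.

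This loses at most $18\varepsilon$ in rate. Coding the gaps between the echoes costs $O(\varepsilon\log(1/\varepsilon))N+o(N)$, and the rest of the advice costs $O(N\log N/m)=o(N)$. By (11),

$$\limsup L_\rho(z|_1^N)\le O(\varepsilon\log(1/\varepsilon)),$$

with a constant depending only on $p$ and $q$.

*Lempel–Ziv parsing.* We may assume that $\varphi=\varphi(z|_1^N)\le N/\log_qN$. Use the low level. Detach the last letter of each phrase, and cut the copied parts at the boundaries of the windows. This gives at most $\varphi+N/m$ copied pieces inside windows.

If a piece is copied from a distance greater than $N^{1/4}$, its source lies in $v$, and we describe it by a pointer of length at most $\log N+1$. Otherwise all its positions after the first $k_0$ are echoes. We then spell it out, at a cost of at most $\log N+1$ plus $\kappa$ for each echo in it. The lengths and types of the pieces and the detached letters cost $o(N)$. This advice describes all windows completely, so (11) gives

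$$(1-\varepsilon)\kappa N\le8\varepsilon\kappa N+\varphi\log N+18\varepsilon\kappa N+o(N).$$

Hence $\liminf\varphi(z|_1^N)\log_qN/N\ge1-27\varepsilon$.

For each $\varepsilon$, the class $G_\alpha$ is covered by countably many sets $G(D,D')$. Let $\varepsilon$ run through a sequence tending to zero. The union of all the exceptional sets is thin, and outside it i)–iv) hold. ∎

**Proof of Theorem 2.** Let $\nu$ be the image of $\mu$ under $\Phi$, and let $I_0$ stake according to the conditional probabilities of $\nu$. The prefix $x|_1^n$, $n=\lceil\kappa N\rceil$, leaves $O(1)$ possibilities for $z|_1^N$. So the event $\nu(z|_1^N)<N^{-2}\mu(x|_1^n)$ has probability $O(N^{-2})$. The Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem give i).

Almost all sequences are typical and so belong to $G_\alpha$, and thin sets are $\mu$-null. This gives ii).

For iii), choose $D$ and $D'$ of $\mu$-probability greater than $1-\eta_1$ and $1-\eta_2$, respectively. For a subshift, take the sets of all its words of two sufficiently large lengths. In either case all the sequences in question lie in a single set $G(D,D')$. For this set the preceding proof gave one constant $c$ and an exceptional set of dimension at most $\alpha-\delta$. ∎

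**Proof of Theorem 3.** Take $q=2$ and $f(y)=y$. Let $W$ consist of the sequences $\Phi(x)$, with $x\in\Delta^\infty$ and $\bar x\ne1$, which satisfy the conclusions of Theorem 1 for every Turing machine. There are countably many machines, so by Theorem 2 almost every point of $C$ is represented. This gives iii), iv) and $\dim_HW=\alpha$.

By iii) and [22], all elements of $W$ are normal. So $W$ is null for every ergodic measure other than the uniform one. It is null for the uniform measure as well, because $\alpha<1$. This proves i).

For ii) we use a recursion of the kind used for on-line multiplication in [6]. The set $C$ is covered by $|\Delta|^d$ *basic intervals* of length $p^{-d}$, which lie at mutual distances at least $p^{-d}$.

Suppose that the machine has read $t$ binary digits of $y\in C$, forming a fraction $a_t$. It will have found $j$ base $p$ digits of $y$, forming a fraction $c_t$, where $j$ is such that $\lambda_t=p^j2^{-t}\in[p^{-4},p^{-2}]$. Put $u_t=p^j(a_t-c_t)$. The point $p^j(y-c_t)$ lies both in $C$ and in $[u_t,u_t+\lambda_t]$. If the next $k$ binary digits form the integer $A$, and the $d$ base $p$ digits found meanwhile form the integer $B$, then

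$$\lambda_{t+k}=p^d2^{-k}\lambda_t,\qquad u_{t+k}=p^d(u_t+2^{-k}A\lambda_t)-B,\qquad p^d\le p^22^k. \tag{12}$$

The machine works in stages, from $t=n$ to $t=2n$, where $n$ is a power of 2. Let $b$ be the largest power of 2 with $4^b\le\log_2n$. Finitely many initial stages are handled by a table, with equal stakes, so we may assume that $b$ is large. For $k=b,2b,\dots,n$ we define a procedure $R(k)$. It receives $u_t$ and $\lambda_t$ with errors at most $4^{-k}$, plays the next $k$ games, and returns $A$, $p^d$ and $B$.

The procedure $R(b)$ first chooses $d$ so that $\lambda_{t+b}\in[p^{-4},p^{-2}]$. It lists those $A<2^b$ for which the computed value of $u_t+2^{-b}A\lambda_t$ is within $p^{-d}/3$ of a basic interval of length $p^{-d}$. The true $A$ is listed, since its computed value is within $p^{-d-2}+2\cdot4^{-b}\le p^{-d}/3$ of the true interval. For the same reason the true $A$ determines $B$.

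The list has $O(|\Delta|^d)=O(2^{\alpha b})$ members. The procedure bets according to the uniform distribution on the list, and so multiplies the capital by at least a constant times $2^{(1-\alpha)b}$. It takes $4^bb^{O(1)}$ steps. If the input ever leaves a list, the machine stakes equally from then on.

The procedure $R(2k)$ rounds its data and calls $R(k)$. It then applies (12) to the unrounded data. The resulting errors are at most $2p^22^k4^{-2k}\le4^{-k}/2$, so after rounding it can call $R(k)$ again. Finally it combines the two sets of returned integers.

Apart from the two calls, this requires $O(1)$ additions, shifts and multiplications of $O(k)$-bit integers. These take $O(k\log k)$ steps on a multitape machine [7]. With the recursion stack kept on a tape, $R(n)$ takes $O(n\log^2n)$ steps and keeps $O(n)$ bits between letters. The data for the next stage are computed exactly from the accumulated integers $2^ta_t$, $p^j$ and $p^jc_t$ in $O(n\log n)$ steps.

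Summing over the stages gives the stated time and memory. Since $b\to\infty$, the lower limit of the rate is at least $1-\alpha$. ∎
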